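# How Much Exploration Lets a Follower Manipulate a UCB Leader?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider repeated general-sum Stackelberg games in which the leader runs UCB with bonus $\sqrt{S/n}$ and the follower has $B$ actions. Yu and Chen (2024) gave a follower that learns its best manipulation when it observes the leader's rewards and $S$ grows with the inverse cube of the reward gaps. We show that neither condition is needed. With side information, the optimal worst-case probability that manipulation fails has exponent exactly $2S/B$. Hence $S=\frac B2\log T$ is a sharp threshold between logarithmically and polynomially many off-target rounds. Our main result is that a follower who never observes the leader's rewards attains the same exponent up to a universal constant, once $S$ is at least a constant times $B^2$. It learns what it needs from the times at which the leader changes action. Myopic best response is therefore not optimal under limited information.

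## 1 Introduction

In a repeated Stackelberg game, a leader chooses an action in each round, and a follower sees it and responds. When the leader learns from bandit feedback, the follower controls the data that the leader learns from.

Table 1 shows why this matters. Best responses lead to $(a_1,b_1)$, which pays the follower $0.3$. By answering $a_1$ with $b_2$, the follower moves the leader to $a_2$ and earns $0.9$. If the leader's reward at $(a_1,b_2)$ were $0.7$, this plan would fail, and nothing in the follower's own rewards would say so.

| Leader / Follower | $b_1$ | $b_2$ |
|---|---|---|
| $a_1$ | (0.9, 0.3) | (0.1, 0.2) |
| $a_2$ | (0.6, 0.9) | (0.4, 0.1) |

*Table 1: Mean rewards (leader, follower) in an example game.*

Yu and Chen (2024) accordingly separate two settings. With **noisy side information**, the follower sees both players' rewards, and their algorithm FMUCB learns the best manipulation. With **limited information**, it sees only its own rewards, and they argue that it should best respond.

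Their guarantee against a UCB leader also requires help from that leader. The exploration parameter must have order $B\varepsilon^{-3}\log(ABT/\delta)$, where $\varepsilon$ is the smallest gap in the *follower's* learning problem. Some help seems necessary, since the follower can study an action only while the leader keeps playing it.

We ask: *how much must the leader explore before it can be manipulated, and how much does the answer depend on side information?*

With side information, we prove matching bounds on the failure exponent (Theorems 1 and 2). For the bonus $\sqrt{2\log T/n}$, the expected number of off-target rounds is $O(\log T)$ when $B\le3$. For $B\ge5$ it is polynomial in $T$ in the worst case, with optimal exponent $1-4/B$.

With limited information, we obtain the same exponent up to a constant factor (Theorem 3). The number of off-target rounds remains polynomial in the size of the game and the inverse gap. In neither setting does the condition on the leader involve the gaps.

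## 2 Related Work

**Decentralized learning with a hierarchy.** For common-reward games, Kao et al. (2022) show that enlarging the leader's bonus by a factor of order $\sqrt B$ covers the follower's regret. The first stage of Algorithm 1 uses their idea, with the best constant. Arora et al. (2021) and Yu and Chen (2024) show that UCB over particular UCB learners can fail. Our lower bound holds for every follower. Donahue et al. (2024) study general-sum games with a follower that learns to best respond.

**Follower manipulation and steering.** Birmpas et al. (2020) characterize the outcomes that a follower can induce through the leader's maximin value. Chen et al. (2023) learn a manipulation from exact equilibrium queries. Brown et al. (2023) and Zhang et al. (2025) steer learners with unknown payoffs, using adversarial regret guarantees or particular update rules. Their results do not cover UCB.

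**Attacks on bandits and inference from actions.** The attackers of Jun et al. (2018) and Liu and Lai (2020) observe rewards. The observation-free attacker of Xu et al. (2021) can overwrite them. Kocabay et al. (2026) deceive a UCB learner in a known game. Guo et al. (2022) estimate rewards from a learner's choices as passive observers. Our limited-information follower must discover which responses raise and lower the leader's reward, and a poor experiment can lose an action permanently. This risk resembles ruin in survival bandits (Riou et al., 2022), where a budget is also divided among arms.

## 3 Preliminary

The action sets $\mathcal A,\mathcal B$ have sizes $A,B\ge2$, and the horizon is $T\ge3$. Each play of $(a,b)$ draws a pair of rewards in $[0,1]^2$ from a fixed distribution, independently of the past. The means are $\mu_l(a,b)$ and $\mu_f(a,b)$.

The leader plays an action with the largest **index**
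$$I(a)=\hat\mu_l(a)+\sqrt{S/n(a)}.$$
Here $n(a)$ is the number of plays of $a$, called its count, and $\hat\mu_l(a)$ is the leader's average reward in those plays. Unplayed actions have infinite index, and ties follow a fixed order. The parameter $S$ is constant over time. Both the UCB and UCBE leaders of Yu and Chen have this form.

Write
$$\ell_a=\min_b\mu_l(a,b),\qquad h_a=\max_b\mu_l(a,b),\qquad m=\max_a\ell_a.$$
Following Yu and Chen, a pair $(a,b)$ is **qualified** if $\mu_l(a,b)>\max_{a'\ne a}\ell_{a'}$. Their procedure FBM finds the qualified pair $(a_{fm},b_{fm})$ with the largest $\mu_f$. We call it the **target**. It pays the follower at least as much as a unique Stackelberg equilibrium does.

A game is **$\varepsilon$-separated** if:

- exactly one pair $(a_0,b_0)$ satisfies $|\mu_l(a_0,b_0)-m|<\varepsilon$;
- the target's follower reward exceeds that of every other qualified pair by at least $\varepsilon$.

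Every game without payoff ties is separated for some $\varepsilon>0$. In a separated game, $\mu_l(a_0,b_0)=\ell_{a_0}=m\in[\varepsilon,1-\varepsilon]$, and the qualified pairs are those with $\mu_l\ge m$. Call an action **viable** if $h_a\ge m+\varepsilon$. The action $a_0$ is viable, and every nonviable action has $h_a\le m-\varepsilon$.

The follower knows $S$, $T$ and $\varepsilon$, and chooses $\delta\in(0,1)$. We bound
$$W_T=\#\{t\le T:(a_t,b_t)\ne(a_{fm},b_{fm})\},$$
which also bounds the follower's regret against the target. Throughout,
$$L=\log(2ABT/\delta),\qquad K=\lceil100L/\varepsilon^2\rceil.$$

## 4 A manipulative follower with noisy side information

### 4.1 A limit for every follower

Suppose only one response makes an action attractive, and the others fall short by $d$. The leader gives up after about $S/d^2$ plays, which leaves about $S/(Bd^2)$ samples for each response.

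**Theorem 1** (Lower bound on the failure probability). *For every $\eta>0$ there is an $\varepsilon>0$ such that, for each $B\ge2$, some family of $B$ games, all $\varepsilon$-separated with $A=2$, has the following property. For every $S\ge\varepsilon^{-2}$, every $T$, and every follower with noisy side information, one game in the family satisfies*
$$\mathbb P\big[W_T\ge T-2S/\varepsilon\big]\ge\tfrac14e^{-(2+\eta)S/B}.$$

The proof is in Appendix A.1.

### 4.2 Follower's manipulation strategy

To match this bound, the follower first maximizes the *leader's* reward. It starts to manipulate an action only after that action has a long history.

> **Algorithm 1: Manipulation with noisy side information**
>
> Set $x=S/B-2$ and $N=\lceil10BK/\varepsilon\rceil$. Each action $a$ passes through three stages, which advance only when $a$ is played.
>
> 1. **Attract.** For $N$ plays, choose $b$ maximizing $J(a,b)=\hat\mu_l(a,b)+\sqrt{x/n(a,b)}$, with untried responses first.
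> 2. **Sample.** Use each response $K$ times. Let $\tilde\mu_l,\tilde\mu_f$ be the averages of these samples.
> 3. **Punish.** Use a fixed minimizer of $\tilde\mu_l(a,\cdot)$.
>
> Let $\tilde m$ be the maximum of $\min_b\tilde\mu_l(a,b)$ over fully sampled actions, or $-\infty$ if there are none. The first time that $\max_aI(a)\le\tilde m+\varepsilon/2$, **commit**: compute the target $(a',b')$ of the estimated game on those actions, and answer $a'$ with $b'$ from then on.

The follower can compute the indices because it sees the leader's rewards.

**Theorem 2** (Optimal exponent with noisy side information). *Let $S\ge3B$. In every $\varepsilon$-separated game, with probability at least $1-\delta-O(AS\log T)\,e^{-2S/B}$, Algorithm 1 satisfies*
$$W_T=O\!\left(\frac{ABL}{\varepsilon^4}+\frac{AS}{\varepsilon^2}\right).$$

The proof is in Appendix A.2. Our gap is defined differently from those of Yu and Chen. When all gaps have order $\varepsilon$, Theorem 2 removes the factor $\varepsilon^{-3}$ from their exploration parameter. Its bound of order $ABL\varepsilon^{-4}$ then compares with their horizon of order $ABL\varepsilon^{-5}$. Taking $\delta=1/T$ gives the following.

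**Corollary 1** (Sharp threshold). *Let $S=\kappa\log T$ with $\kappa>0$ fixed. In each separated game, Algorithm 1 has*
$$\mathbb E W_T=O\big(\log T+T^{1-2\kappa/B}\log^2T\big).$$
*Over the games of Theorem 1, every follower has worst-case $\mathbb EW_T=\Omega\big(T^{1-(2+\eta)\kappa/B}\big)$.*

## 5 A manipulative follower with limited information

### 5.1 Follower's manipulation strategy

A **visit** to $a$ is a maximal run of consecutive rounds in which the leader plays $a$. The leader **leaves** $a$ when it switches to another action. The follower sees this event, and it reveals that $I(a)$ has fallen to or below another index.

To attract the leader, the follower draws a random response and keeps it until the leader leaves. This is the stay-with-a-winner rule of Robbins (1952), with departure as the losing signal. Poor responses end their visits quickly, and good responses hold the leader.

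To repel the leader, the follower discards responses that fail to make it leave. The tests must be short. Otherwise one index could rise far above the others, and departures would stop for a long time.

These two rules bring all viable indices just above $m$. At that level a pair can hold the leader precisely when it is qualified, so the follower can try pairs in its own order of preference.

> **Algorithm 2: Manipulation with limited information**
>
> Set
> $$\rho=\frac1{1000B^2},\quad G=\Big\lceil\frac{50B^3}\varepsilon\Big\rceil,\quad\gamma=\frac\varepsilon{4G},\quad\zeta=\rho^2\gamma,\quad N=\Big\lceil\frac{4S}{\zeta^2}+\frac{AB(K+2)}\zeta\Big\rceil.$$
> Each action $a$ starts with $\mathcal B_a=\mathcal B$ and passes through three stages.
>
> 1. **Attract.** For the first $N$ plays, draw a uniform response at the start of each visit and keep it during the visit.
> 2. **Sample.** Rotate through $\mathcal B$, one play per response, until the leader leaves $a$ with $n(a)\ge N+BK$. Estimate $\mu_f(a,b)$ from its first $K$ samples in this stage.
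> 3. **Repel.** Work in cycles. At the start of a cycle set $w=\lceil\rho\,n(a)\rceil$. Give each $b\in\mathcal B_a$ in turn a block of $2w$ plays of $a$. The response *survives* if the leader leaves directly after one of the last $w$ plays of its block. When the next cycle begins, replace $\mathcal B_a$ by the survivors, if there are any.
>
> When some action $\tilde a$ reaches count $GN$, stop all three stages.
>
> 4. **Trials.** List the pairs $(a,b)$ with $n(a)\ge N+BK$ in decreasing order of estimated $\mu_f$, and try them in turn. During the trial of $(a,b)$, answer $a$ with $b$. Answer each other action $a'$ by rotating through $\mathcal B_{a'}$, resuming where that rotation stopped. The trial ends when the leader leaves $a$ after at least $K$ trial plays of $a$. A trial with $a=\tilde a$ never ends.

### 5.2 Convergence analysis

**Theorem 3** (Manipulation under limited information). *There are universal constants $C,c>0$ such that the following holds for $S\ge CB^2$. In every $\varepsilon$-separated game, with probability at least $1-\delta-O(A\log T)\,e^{-cS/B}$, Algorithm 2 satisfies*
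$$W_T\le\operatorname{poly}(A,B,1/\varepsilon)\cdot(S+L).$$

The proof is in Appendix B. It gives the polynomial $O(A^2B^{20}\varepsilon^{-7})$ and large constants, none of which we have optimized. By Theorem 1, the exponent is optimal up to the value of $c$, even among followers with side information.

**Corollary 2** (Best response is not optimal). *Let $S=\kappa\log T$ for any fixed $\kappa>0$, and let $\delta=1/T$. In each separated game, the expected average reward of Algorithm 2 tends to $\mu_f(a_{fm},b_{fm})$. If $\kappa\ge B/c$, then $\mathbb EW_T=O(\log T)$.*

In Table 1, this follower earns $0.9$ in the limit, against $0.3$ at the Stackelberg equilibrium. A follower with no bound on the gap can use $\varepsilon=1/\log T$ and obtain the same limit.

## 6 Conclusion

The worst-case chance that a UCB leader escapes manipulation is governed by $S/B$. With side information the exponent is exactly $2S/B$. For $S\ge CB^2$, hiding the leader's rewards changes it by at most a constant factor. The exact constant under limited information remains open, as does the need for $S\ge CB^2$. Our results concern a fixed $S$, and they count off-target rounds rather than control the last iterate.

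## Appendix A: Proofs for Section 4

We begin with tools used in both appendices. The product $n(a)I(a)$ is the leader's total reward from $a$ plus $\sqrt{Sn(a)}$. This gives two facts.

**(F1)** If an index is at least $y\ge0$, then after $k$ more plays it is at least $y(1-k/n)$, where $n$ is the new count.

**(F2)** For any level $z$, a play with reward $r$ changes $n(a)(I(a)-z)$ by at least $r-z$.

Draw the rewards of each pair in advance as an i.i.d. sequence. Let $\mathcal E$ be the event that, for every pair and both players, any $k$ consecutive rewards among the first $T$ have a sum within $\sqrt{kL}$ of its mean. Hoeffding's inequality gives
$$\mathbb P[\mathcal E^c]\le4ABT^2e^{-2L}\le\delta.$$
On $\mathcal E$, estimates from $K$ consecutive samples have error at most $\varepsilon/10$.

**Lemma 1.** *Let $M_n$ be a martingale with $M_0=0$ whose increments lie in predictable intervals of length one. For $x\ge1$,*
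$$\mathbb P\big[\exists\,1\le n\le T:M_n\ge\sqrt{xn}\big]=O(x\log T)\,e^{-2x}.$$

*Proof.* We use the standard peeling argument. Put $q=1+1/x$. On each range $q^j\le n<q^{j+1}$, the maximal Azuma–Hoeffding inequality bounds the probability by $e^{-2x/q}\le e^{2-2x}$. There are $O(x\log T)$ ranges. ∎

### A.1 Proof for Theorem 1

Take a small $d>0$ and put $\varepsilon=d^2$. For $j=1,\dots,B$, define game $j$ as follows.

- Under action 1, the follower receives $0$. The leader receives $1/2$ from response 1 and $1$ from every other response.
- Under action 2, the follower receives $1$. The leader's reward is Bernoulli, with mean $1/2+d^2$ for response $j$ and $1/2-d$ otherwise.

This game is $\varepsilon$-separated, with $m=1/2$ and target $(2,j)$. In an auxiliary game $0$, all responses to action 2 have mean $1/2-d$.

Let $n_0=\lceil S/(d-d^2)^2\rceil\le2S/\varepsilon$. Let $F$ be the event that action 2 is played at most $n_0$ times. The index of action 1 always exceeds $1/2$. So $F$ occurs if the first $n_0$ rewards of action 2 average at most $1/2-d+d^2$. In game $0$ those rewards are i.i.d. whatever the follower does. Since $S\ge d^{-4}$,
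$$\mathbb P_0[F]\ge1-e^{-2n_0d^4}\ge1-d.$$

Stop the interaction at the horizon, or just before play $n_0+1$ of action 2. The stopped history determines $F$. For some $j$, it contains at most $n_0/B$ plays of $(2,j)$ in expectation under game $0$. The chain rule and data processing for relative entropy give
$$\operatorname{kl}(\mathbb P_0[F],\mathbb P_j[F])\le\frac{n_0}B\operatorname{kl}\big(\tfrac12-d,\tfrac12+d^2\big)=(2+O(d))\frac SB.$$
Since $\operatorname{kl}(p,q)\ge p\log(1/q)-\log2$, we obtain
$$\log(1/\mathbb P_j[F])\le\log4+(2+O(d))S/B.$$
On $F$ we have $W_T\ge T-n_0$. Choosing $d$ small in terms of $\eta$ completes the proof. ∎

### A.2 Proof for Theorem 2

For each $a$, fix a response with leader mean $h_a$. By Lemma 1, except with probability $O(AS\log T)e^{-2S/B}$, each of these responses has $J\ge h_a$ throughout the attract stage. Assume this event and $\mathcal E$.

**Indices stay high until sampling ends.** Suppose response $b$ has been used $k_b\ge1$ times in the attract stage of $a$. Before its last use it had $J\ge h_a$. Its rewards therefore sum to at least
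$$(k_b-1)h_a-\sqrt{x(k_b-1)}\ge k_bh_a-1-\sqrt{xk_b}.$$
Summing over $b$ and using Cauchy–Schwarz, with $n=n(a)$,
$$n(I(a)-h_a)\ge\sqrt n\big(\sqrt S-\sqrt{S-2B}\big)-B\ge B\big(\sqrt{n/S}-1\big).$$
Thus $I(a)\ge h_a$ for $n\ge S$. For $n<S$, the bonus alone exceeds $1$. By (F1), $I(a)\ge h_a-\varepsilon/10$ through the end of sampling.

**Any commitment is correct.** We always have $\tilde m\le m+\varepsilon/10$. While a viable action is not fully sampled, its index is at least $m+0.9\varepsilon$, which prevents commitment. At commitment, all viable actions are therefore sampled. By separation, the estimates classify the pairs correctly and select the true target.

Before commitment, every play occurs at an index above $m+0.4\varepsilon$. Indeed, either $a_0$ is not fully sampled, or $\tilde m\ge m-\varepsilon/10$.

**The target's index stays high.** Put $z=m-\varepsilon/2$ if the target is $(a_0,b_0)$, and $z=m+\varepsilon/4$ otherwise. The target's leader mean is at least $z+\varepsilon/2$. Apply (F2) to the last play of $a_{fm}$ before commitment. It shows that, at commitment,
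$$n(a_{fm})(I(a_{fm})-z)\ge0.15\varepsilon N-1\ge K.$$
After $k$ more plays, this quantity is at least $K+\varepsilon k/2-\sqrt{kL}\ge0$. Hence every play in the whole game occurs at an index of at least $z$.

**Counting.** By separation, the punishing response is $b_0$ for $a_0$, and has leader mean at most $m-\varepsilon$ for every other action. So an off-target punishing response has mean at most $z-\varepsilon/4$. Put $n_1=N+BK$. After $k$ plays of that response,
$$n(a)(I(a)-z)\le n_1-\varepsilon k/4+\sqrt{kL}+\sqrt{S(n_1+k)}.$$
This is negative once $k$ exceeds a constant times $n_1/\varepsilon+(S+L)/\varepsilon^2$. Since $n_1=O(BL/\varepsilon^3)$, summing over actions proves the theorem. ∎

## Appendix B: Proof for Section 5

We use the parameters of Algorithm 2, and assume $S\ge CB^2$ with $C$ sufficiently large.

Let $\bar\mu(a)$ be the average of $\mu_l(a,b_t)$ over the plays of $a$ so far. Apply Lemma 1 with $x=S/100$. Except with probability $O(AS\log T)e^{-S/50}$, all played actions satisfy, at all times,
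$$|\hat\mu_l(a)-\bar\mu(a)|\le\tfrac1{10}\sqrt{S/n(a)}.\tag{1}$$
We work on this event and $\mathcal E$. In particular,
$$I(a_0)\ge m+0.9\sqrt{S/n(a_0)},\qquad \bar\mu(a)\le I(a)\le\bar\mu(a)+\zeta\ \text{ if }n(a)\ge N.\tag{2}$$

Let $\tau$ be the round in which a count reaches $GN$. If there is no such round, then $W_T\le T\le AGN$ and the bound holds. Sections B.2 and B.3 concern only rounds up to $\min(\tau,T)$.

By (2), a nonviable action is played at most $N$ times. If $a_0$ is the only viable action, then $\tilde a=a_0$, the first trial is the target's, and $W_T\le AGN$. We therefore assume that at least two actions are viable.

### B.1 Visits and floors

The **floor** $\lambda$ of a visit to $a$ is the largest index of another action. Every play in the visit occurs with $I(a)\ge\lambda$, and the leader stays whenever $I(a)>\lambda$.

The next visit starts at index $\lambda$, so floors never increase. (They resemble the prevailing charges of Weber, 1992.) Consequently, if a visit starts at index $I$, every other action already played had index at least $I$ just before its last play.

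For $u\in(0,1]$, call an action **$u$-fine** if its index exceeds $m+u$ or its count is at least $S/(256u^2)$. Put $D_u=1024u/S$.

**Lemma 2.** *Suppose a visit to $a$ starts at index $I$, and some other action is $u$-fine. Put $y=\min(I,m+u)$. Then $\lambda\ge y-D_u/2$. Moreover, $I(a)\ge y-D_u$ after every play of the visit that leaves $a$ $u$-fine.*

*Proof.* Either the other action has index above $m+u$, or its count $n$ satisfies $2/n\le D_u/2$. In the second case, apply (F1) to its last play, using $y\le2$. This bounds $\lambda$. The index of $a$ is thus at least $y-D_u/2$ before each play. The same two cases, applied to $a$, give the second claim. ∎

### B.2 The attract stage

**Lemma 3.** *Let $X_k$ be the centered partial sums of i.i.d. variables in $[0,1]$. For $s\ge0$ and $0<\beta\le1/4$,*
$$\mathbb P[s+X_k+\beta k>0\text{ for all }k\ge1]\ge\tfrac14\min\{1,\beta(s+2)\}.$$

*Proof.* The walk $Y_k=X_k+\beta k$ has steps of at most $5/4$. So $Y_k$ is at most $5/4$ times the number of strict record highs up to time $k$. By time reversal, a record occurs at time $j$ with probability $\mathbb P[Y_1,\dots,Y_j>0]$. Taking expectations, dividing by $k$ and letting $k\to\infty$ gives
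$$\mathbb P[Y_j>0\text{ for all }j\ge1]\ge4\beta/5.$$
This suffices for $s\le1/2$.

By Hoeffding's lemma, $e^{-8\beta Y_k}$ is a supermartingale. The probability in the lemma is therefore also at least $1-e^{-8\beta s}\ge\frac12\min\{1,8\beta s\}$. This suffices for $s>1/2$. ∎

The next lemma shows that a visit has a chance of holding the leader in proportion to how far it could lower the index.

**Lemma 4.** *Fix $a$, $u\in(0,1]$, $0<\bar n\le N$, and numbers*
$$v_b\le\min\Big\{m+u,\ \mu_l(a,b)+\tfrac14\sqrt{S/\bar n}\Big\}.$$
*Put $\Psi(y)=\sum_b(v_b-y)^+$ and $H=S/(2\cdot10^6B)$. Outside an event of probability $e^{-H}$, the following implication holds.*

*Suppose (1) holds, and $a$ and one other action are $u$-fine while $n(a)\le\bar n$. Then $\Psi(I(a))<u/20$ while $n(a)\le\bar n$. Also, $\Psi(\lambda)<u/20$ for every visit to $a$ that starts at a count below $\bar n$.*

*Proof.* Call a visit to $a$ *eligible* if it starts at a count $n<\bar n$ and an index $I\le m+u$. Then $n\ge S/4$, because $I\le2$. For such a visit set
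$$s=n(I-\lambda),\qquad\beta=\tfrac18\sqrt{S/n},\qquad d=I-\lambda+2/n,\qquad j=\#\{b:v_b\ge\lambda\}.$$
Let $b$ be the response drawn, and let $X_k$ be the centered sum of the leader's first $k$ rewards in the visit. Call the visit *lucky* if $v_b\ge\lambda$ and $s+X_k+\beta k>0$ after each of its plays with $n+k\le\bar n$. By Lemma 3, its conditional probability of being lucky, given the past, is at least
$$p=\frac j{32B}\min\{1,d\sqrt{Sn}\}.$$

*A lucky visit holds the leader.* After $k$ plays with $n+k\le\bar n$,
$$\begin{aligned}(n+k)(I(a)-\lambda)&=s+X_k+k(\mu_l(a,b)-\lambda)+\sqrt S\big(\sqrt{n+k}-\sqrt n\big)\\&\ge s+X_k+\tfrac k4\sqrt{S/(n+k)}.\end{aligned}$$
For $k\le3n$, the last term is at least $\beta k$. For $k>3n$, it is at least $\frac3{16}\sqrt{S(n+k)}$, while (1) gives $|X_k|\le0.15\sqrt{S(n+k)}$. The expression is positive in both cases. So no later visit starts at a count below $\bar n$.

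*Unlucky visits have small total $p$.* Number the eligible visits. Since $(1-p)e^p\le1$, the process
$$\mathbb 1\{\text{the first }i\text{ eligible visits are unlucky}\}\;e^{p_1+\dots+p_i}$$
is a nonnegative supermartingale. Except with probability $e^{-H}$, it never reaches $e^H$. Then the eligible visits preceding any visit that starts below count $\bar n$ have $\sum p<H$.

*The index cannot fall far.* Write $D=D_u$. In an eligible visit, fineness and Lemma 2 give $d\le D$ and $\sqrt{Sn}\ge1/D$. Hence $p\ge jd/(32BD)$. By (F1), the visit ends at an index of at least $I-d$. Since $I-d+D\ge\lambda$, it increases $\Psi(I(a)+D)$ by at most $jd\le32BDp$.

The quantity $\Psi(I(a)+D)$ is initially zero. By Lemma 2, it is also zero after a visit that starts above $m+u$ and ends below count $\bar n$. So at the start of any visit below count $\bar n$, it is at most $32BDH\le u/40$. Finally, $\Psi$ is $B$-Lipschitz. By Lemma 2, its values at that visit's floor, and at its indices up to count $\bar n$, are at most $u/40+2BD<u/20$. ∎

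For viable $a$, define $u_a=h_a-m$ and $\Psi_a(y)=\sum_b(\mu_l(a,b)-y)^+$. Let $y_a$ solve $\Psi_a(y_a)=u_a/20$, so that $m+0.95u_a\le y_a<h_a$.

**Lemma 5.** *Outside a further event of probability $O(A\log T)e^{-H}$, every viable action $a$ satisfies the following.*

1. *It is always $u$-fine, for every $u\in[\gamma,1]$.*
2. *Its index exceeds $y_a$ while $n(a)\le N$. So does the floor of each visit to $a$ that starts below count $N$.*

*Proof.* By (2), $a_0$ is $u$-fine for every $u$. For another viable $a$, we prove the following for $u=1,\frac12,\frac14,\dots$:
$$n(a)\le N\ \text{ and }\ I(a)\le m+u\quad\Longrightarrow\quad n(a)\ge S/(64u^2).\tag{3}$$
For $u=1$ this follows from the bonus. Given (3) for $u$, apply Lemma 4 with $\bar n=\min\{N,S/(16u^2)\}$ and with $a_0$ as the other action. Take $v_b=m+u$ for one response of mean $h_a$, and $v_b=0$ for the others. The index exceeds $m+0.95u$ up to count $\bar n$, which proves (3) for $u/2$.

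After $\lceil\log_2T\rceil$ steps, the bound in (3) exceeds $T$, so its premise never holds at that or any smaller scale. Rounding $u$ up to a power of two proves part 1 for $n(a)\le N$. Larger counts are covered by $N\ge S/\gamma^2$.

For part 2, apply Lemma 4 with $u=u_a$, $\bar n=N$ and $v_b=\mu_l(a,b)$. Part 1 supplies its hypothesis, since two actions are viable. ∎

We assume the conclusions of Lemma 5 from now on. The remaining arguments are deterministic.

### B.3 The sample and repel stages

Fix a viable $a$. Write $x_b=\mu_l(a,b)-\ell_a\ge0$ and $\theta=\bar\mu(a)-\ell_a$. A play of $b$ adds $x_b$ to $n(a)\theta$, so this product never decreases.

**Lemma 6.** *Throughout the sample stage, including its end,*
$$n(a)\le BN,\qquad\bar\mu(a)\ge m+0.9u_a,\qquad\sum_b(x_b-\theta)^+\le\theta/9.$$

*Proof.* The visit containing play $N$ has floor above $y_a$. By (F1), the index stays above $y_a-\zeta$ for the rest of that visit. Every later visit in this stage starts below count $N+BK$, and hence at an index of at least $y_a-BK/N\ge y_a-\zeta$. Lemma 2 and (2) now give
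$$\bar\mu(a)\ge y':=y_a-D_{u_a}-2\zeta$$
throughout the stage. We have $\Psi_a(y')\le u_a/20+B(D_{u_a}+2\zeta)\le u_a/10$. Thus $y'\ge m+0.9u_a$, and the last two claims follow.

Since $\ell_a\le m$, we also have $\sum_b(\mu_l(a,b)-y')\le-0.8u_a$. The nonnegative quantity $n(a)(\bar\mu(a)-y')$ is at most $Nu_a/10$ at count $N$. It loses at least $0.8u_a$ in each full rotation. So $n(a)\le N+B(N/8+1)\le BN$. ∎

Since counts are at most $GN$, it follows that
$$\theta\ge0.9\varepsilon/G\ge3\gamma\quad\text{from count }N\text{ until round }\tau.\tag{4}$$

**Lemma 7.** *At the start of every repel cycle, $\mathcal B_a$ contains a response with $x_b=0$, and*
$$\sum_{b\in\mathcal B_a}(x_b-\theta)^+\le\theta/9.\tag{5}$$
*Throughout the repel stage, $n(a)\theta\le3B^2N$.*

*Proof.* Fix $b^*$ with $x_{b^*}=0$. We prove by induction that $b^*$ survives and (5) holds. Lemma 6 gives (5) for the first cycle. Consider a cycle that starts with values $n,\theta$ and ends with $n',\theta'$.

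We have $w\le1.01\rho n$, so $n'\le(1+3B\rho)n$. Within a cycle, each value of $\bar\mu(a)-\ell_a$ is therefore at most $1+3B\rho$ times any later value. In particular, all these values are at least $(1-3B\rho)\theta$. By (5), the upward movements of $\bar\mu(a)$ during the cycle total at most
$$\frac{2w}n\Big(\frac\theta9+3B^2\rho\theta\Big)\le\frac{\rho\theta}4.\tag{6}$$

*The response $b^*$ survives.* Otherwise, the last $w$ plays of its block lie in a single visit. That visit began in this cycle or the previous one, because the leader left during the previous cycle or at the end of sampling.

Between the start of the visit and the end of the block, upward movements of $\bar\mu(a)$ total at most $0.51\rho\theta$, by (6). The last $w$ plays lower it by at least
$$(1-3B\rho)\theta\,w/n'\ge0.99\rho\theta.$$
By (2) and (4), the index falls by at least $0.48\rho\theta-\zeta\ge0.4\rho\theta$ within this visit.

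However, the visit began at an index of at most $m+u$, where $u=\min(1,2\theta)\ge\gamma$. Lemmas 2 and 5 limit the fall to $2048\theta/S$. This is a contradiction for large $C$.

*Inequality (5) is preserved.* Suppose $b$ survives because the leader leaves after play $k>w$ of its block. Floors never increase, so the index at that moment is at most the index before the block. By (2), $\bar\mu(a)$ has risen by at most $\zeta$.

Let $\theta_b$ be the value of $\bar\mu(a)-\ell_a$ before the block. The change equals $x_b-\theta_b$ times the ratio of $k$ to the current count, and this ratio is at least $\rho/2$. Hence
$$x_b\le\theta_b+2\zeta/\rho\le(1+4B\rho)\theta'.\tag{7}$$
Summing over survivors proves (5) for the next cycle.

*The count grows slowly.* At the start of a cycle, define
$$Q=n\sum_{b\in\mathcal B_a}(\theta-x_b)\ge\tfrac89n\theta.\tag{8}$$
The inequality follows from (5) and $b^*\in\mathcal B_a$. Every active response is used equally often, so a full cycle leaves $Q$ unchanged before deletions.

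At the start of each of the first two cycles, $Q\le2B^2N$. From the second cycle on, (7) shows that deleting $b$ adds at most
$$n'(x_b-\theta')\le7B\rho\,n'\theta\le8B\rho Q.$$
There are fewer than $B$ deletions, so $Q\le2B^2Ne^{8B^2\rho}$ at the start of every cycle. Together with (8), (6) and $n'\le(1+3B\rho)n$, this proves the last claim. ∎

### B.4 Proof for Theorem 3

**The state at round $\tau$.** The action $\tilde a$ is viable, and it is in its repel stage because $GN>BN$. By Lemma 7 and (2), its index before and after its last play is at most
$$\ell_{\tilde a}+\frac{3B^2N}{GN-1}+\zeta\le\ell_{\tilde a}+\frac\varepsilon{8B}.$$
Before that play its index was the largest, and $I(a_0)>m$. By separation, $\tilde a=a_0$. All indices are now at most $m+\varepsilon/(8B)$. By Lemmas 5 and 6, every viable action has therefore entered its repel stage. The trial list consists exactly of the pairs of viable actions.

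Up to round $\tau$, Lemma 5 and (4) give $I(a_0)\ge m+3\gamma$. Applying (F1) to each viable action's last play shows that its index at $\tau$ is at least $m+3\gamma-\zeta$.

**The rotations punish the leader.** For $a_0$, (5) shows that every active response has $x_b<\varepsilon$. Hence $\mathcal B_{a_0}=\{b_0\}$.

For viable $a\ne a_0$, apply (8) at the start of its latest cycle. In terms of the value of $\theta$ at round $\tau$, the average of $x_b$ over $\mathcal B_a$ is at most
$$\Big(1-\frac8{9B}\Big)(1+3B\rho)\theta\le\Big(1-\frac1{2B}\Big)\theta.$$
We have $\theta\le m-\ell_a+\varepsilon/(8B)$ and $m-\ell_a\ge\varepsilon$. So the average leader mean over $\mathcal B_a$ is at most
$$m-\frac\varepsilon{2B}+\frac\varepsilon{8B}\le m-\gamma.\tag{9}$$
The bound $m-\gamma$ holds trivially for nonviable actions.

**Earlier trials do little damage.** On $\mathcal E$, every pair listed before the target is unqualified, so its action $a$ differs from $a_0$. Suppose all viable indices are at least $y\le1$ when its trial starts.

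Through the $K$-th trial play of $a$, (F1) gives $I(a)\ge y-K/N$. Other viable actions are played only at indices at least this large, so their indices stay at least $y-(K+1)/N$. After that, only $a$ is played until the trial ends, each time at an index of at least $I(a_0)$. Thus all viable indices stay at least $y-(K+2)/N$.

There are at most $AB$ trials, and $AB(K+2)/N\le\zeta$. By (2), until the target's trial begins,
$$\bar\mu(a_{fm})\ge m+3\gamma-3\zeta\ge m+\gamma.\tag{10}$$

**The target's trial never ends.** If $a_{fm}=a_0$, this holds by construction. Otherwise, the target's leader mean is at least $m+\varepsilon$. Let $\lambda\le m+\varepsilon/8$ be the floor at its first trial play. By (F2) and $\mathcal E$, after $k\ge K$ trial plays,
$$n(a_{fm})(I(a_{fm})-\lambda)\ge\tfrac78\varepsilon k-\sqrt{kL}>0.$$
Floors never increase, so the leader does not leave.

**Counting.** Put $z=\min\{m+\gamma,\mu_l(a_{fm},b_{fm})\}$. By (10), we have $I(a_{fm})\ge\bar\mu(a_{fm})\ge z$ at all times after $\tau$. Every later play therefore occurs at an index of at least $z$.

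If the target is $(a_0,b_0)$, all plays of $a_0$ after $\tau$ are on target, and we omit that action. For each remaining action $a$, consider its plays after $\tau$ other than the target's trial plays. They consist of unqualified trial plays and rotations through $\mathcal B_a$. By (9) and $\mathcal B_{a_0}=\{b_0\}$, each such trial play and each full rotation has average leader mean at most $z-\gamma$. After $k$ of these plays,
$$\bar\mu(a)\le z-\gamma+\frac{GN+B}k.$$
Once $k\ge4GN/\gamma$, (2) gives $I(a)<z$, and $a$ is not played again. Including the rounds up to $\tau$,
$$W_T=O(AGN/\gamma)=O\big(A^2B^{20}\varepsilon^{-7}(S+L)\big).$$

The excluded events have total probability at most
$$\delta+O(AS\log T)\,e^{-S/50}+O(A\log T)\,e^{-H}\le\delta+O(A\log T)\,e^{-cS/B}.\qquad∎$$
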